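\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, booktabs, parskip}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathrm{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{How many items must be free of DIF?\\ A threshold for estimating impact under idiosyncratic DIF}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust scaling estimates the difference between groups on a latent trait (impact) without anchor items. In the worst case, it requires that most items are free of differential item functioning (DIF). This paper determines how many DIF-free items are needed when DIF is idiosyncratic, in the sense that the other items have independent DIF effects with bounded densities. The setting is the two-parameter logistic model with bounded item parameters, two normally distributed groups of $n$ respondents, and a number of items $m \to \infty$ that is at most polynomial in $n$. Three results are obtained. First, the required number is found up to a constant factor for all such test lengths, and with its sharp constant when $m = o(\sqrt n \log n)$. For $m = n^\gamma$, it is $1/(1-2\gamma)$ if $\gamma < 1/2$ and of order $m/\sqrt{n \log n}$ if $\gamma > 1/2$. Second, the transition is abrupt. Below the threshold, no estimator is uniformly consistent. Above it, provided that the number of DIF-free items diverges, impact can be estimated as accurately, to first order, as if every respondent's latent trait had been observed. Third, this yields an estimate of differential test functioning and, given a bound on the densities, a confidence interval for impact that is asymptotically valid however few items are free of DIF.
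\end{abstract}

\section{Introduction}

Two groups can differ in their responses to a test for two reasons. Their distributions on the latent trait may differ, which is called impact, or the items may work differently in the two groups, which is called differential item functioning (DIF). Robust scaling separates the two without designating anchor items. Each item supplies its own estimate of impact, and items with DIF are treated as outliers among these estimates \citep{HalpinA, Wang2022}. Building on this idea, \citet{HalpinB} measures differential test functioning (DTF) by the discrepancy between the average over all items and a robust estimate of impact. This measure is meaningful only when impact can be recovered, so the basic question is how much DIF can be tolerated.

The familiar answer is anything short of half of the items. The worst case behind this answer is quite special, because it requires every biased item to be biased by exactly the same amount. \citet{HalpinB} observes that, if the biases are all different, two DIF-free items are enough for consistency on a fixed test. He also cautions that the argument needs standard errors that are small compared with the differences among items, and he leaves the analysis of plausible patterns of DIF on more than half of the items as an open problem. The caution matters. On a long test, some biased items will agree with one another by chance, and others will lie within a standard error of the truth.

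This paper solves the problem for one natural meaning of ``plausible.'' The DIF effects are treated as random \citep[cf.][]{DeBoeck2008}. They are independent and have bounded densities, but their distributions are otherwise unknown, may vary over items, and may all favor the same group. It is shown that the number of DIF-free items has a threshold, given in Equation \eqref{kstar}, which is a vanishing proportion of the test. Below the threshold, no method can be guaranteed to find even the sign of impact more reliably than a coin toss. Above it, as long as the number of DIF-free items diverges, there is an estimator that is asymptotically equivalent to the standardized mean difference of the latent traits themselves. In that case there is no first-order cost to not knowing the anchors, even when almost all items are biased.

Existing theory for anchor-free DIF analysis does not cover this situation \citep[for a review, see][]{Wallin2026}. \citet{Chen2023} and, for growing numbers of items, \citet{Ouyang2024} obtain inference under a minimal-$L_1$ condition. That condition fails when a slope-weighted majority of the items is biased in one direction. Looking instead for a cluster of mutually consistent items is in the spirit of \citet{Bechger2015}. For instrumental variables, choosing the largest cluster is known as the plurality rule \citep{Hartwig2017, Guo2018, Burman2026}. The question addressed here is how large that cluster must be.

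The closest minimax results concern independent normal observations, some of which have shifted means. \citet{Kotekal2024} and \citet{Wang2026} obtain optimal estimators and confidence intervals when a minority is shifted. \citet{Cai2010} allow a majority to be shifted, with a smooth distribution of shifts and a fixed noise level, and obtain logarithmic rates. The present paper borrows from this work the use of Fourier methods and the idea of hiding an atom inside a perturbed density. However, its theorems are about the binary item responses, with all item parameters unknown. Item-level estimates from such data are neither normal nor independent, and the errors that they share are as large as the errors that they do not. A main step is therefore to calibrate the items so that the shared error moves all DIF-free items by nearly the same amount.

The next section states the model and the lower bound. The following two sections present estimators that attain the bound and their use for inference about impact and DTF. All proofs are in the Appendix.

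\section{Idiosyncratic DIF in the 2PL}

Consider the two-parameter logistic model (2PL), calibrated separately in two independent groups:
\begin{equation}\label{2pl}
\text{logit}\, \Pr(Y_{gij} = 1 \mid \theta_{gj}) = a_{gi}\theta_{gj} + b_{gi},
\end{equation}
where:
\begin{itemize}
\item $g = 1, 2$ indexes groups, $i = 1, \dots, m$ indexes items, and $j = 1, \dots, n$ indexes the respondents in each group.
\item The standardized traits $\theta_{gj}$ are independent $N(0,1)$ variables. On the common scale, the traits are $\theta^*_{gj} = \mu_g + \sigma_g \theta_{gj}$.
\item The responses are independent given the traits and the item parameters $\nu_i = (a_{1i}, b_{1i}, a_{2i}, b_{2i})$.
\end{itemize}

Following \citet{HalpinB}, impact and the item-level scaling functions are
\begin{equation}\label{delta}
\delta_0 = \frac{\mu_1 - \mu_2}{\sqrt{(\sigma_1^2 + \sigma_2^2)/2}}
\qquad \text{and} \qquad
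\delta_i = \delta(\nu_i) = \frac{b_{1i} - b_{2i}}{\sqrt{(a_{1i}^2 + a_{2i}^2)/2}}.
\end{equation}
DTF is measured by $\Delta = m^{-1}\sum_{i=1}^m \delta_i - \delta_0$, the error that results from ignoring DIF. An item is \emph{DIF-free} if $a_{gi} = a^*_i\sigma_g$ and $b_{gi} = b^*_i + a^*_i\mu_g$ in both groups, for some $a_i^*$ and $b_i^*$. Such an item has $\delta_i = \delta_0$.

Fix constants $H, L, A \geq 1$, and let $\M(k)$ be the class of models that satisfy the following assumptions.
\begin{itemize}
\item[A1] Every pair $(a_{gi}, b_{gi})$ lies in $\mathcal B = [1/H, H] \times [-H, H]$.
\item[A2] At least $k$ items are DIF-free. Their parameters are non-random, and it is not known which items they are.
\item[A3] For the other items, $a_{1i}$, $b_{1i}$ and $a_{2i}$ are arbitrary constants. The intercepts $b_{2i}$ are random, independent of each other and of the traits, and each $\delta_i$ has a density bounded by $L$.
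\end{itemize}
Throughout, $n \to \infty$ and $m \to \infty$ with $m \leq n^A$, and $k$ may depend on $n$. The test may grow arbitrarily slowly. Probabilities include the randomness in A3. A statement holds \emph{uniformly} over $\M(k)$ if it holds along every sequence of models from that class.

A3 is the sense in which DIF is idiosyncratic. It permits DIF on the slopes, and it requires neither cancellation nor a minimum size of DIF. For example, it allows each biased item to have $\delta_i - \delta_0 = 0.5$ plus a uniform perturbation of any fixed width.

Standard errors are of order $n^{-1/2}$. Under A3, the expected number of biased items within one standard error of a given value is therefore at most of order $\lambda = m/\sqrt n$. Writing $\Lambda = \lambda/\log n$, the threshold is
\begin{equation}\label{kstar}
k^\star = \begin{cases}
\dfrac{\log n}{\log(e/\Lambda)} & \text{for } \Lambda \leq 1, \\[3mm]
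\dfrac{\lambda}{\sqrt{\log(e\Lambda)}} & \text{for } \Lambda > 1.
\end{cases}
\end{equation}
Note that $k^\star/m \to 0$ in all cases.

\begin{theorem}\label{thm:lower}
There is a constant $c_1 > 0$ such that, if $k \leq c_1 k^\star$, every estimator $\hat\delta$ satisfies
\[
\liminf_{n\to\infty}\ \sup_{\M(k)} \Pr\bigl(|\hat\delta - \delta_0| \geq 1/4\bigr) \geq 1/2.
\]
If $m = o(\sqrt n \log n)$, the same is true whenever $k \leq (1/2 - \eta)k^\star$ for a fixed $\eta > 0$.
\end{theorem}

The two branches of Equation \eqref{kstar} reflect different obstacles. When $\Lambda \leq 1$, the DIF-free items can be mistaken for one of the accidental clusters of biased items. When $\Lambda > 1$, the density of the biased items can have a narrow dip at $\delta_0$, which the DIF-free items fill in once sampling error is added. The average of the $\delta_i$ can always be estimated consistently (see Lemma \ref{lem:three}), so the theorem also rules out uniformly consistent estimation of $\Delta$.

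Table \ref{tab} gives some special cases, anticipating the matching upper bounds in the next section. Its first row shows how far the claim about two DIF-free items extends. For $m = n^\gamma$, two are enough if $\gamma < 1/4$ and not if $\gamma > 1/4$.

\begin{table}[ht]
\centering
\caption{Number of DIF-free items needed under A1--A3}\label{tab}
\begin{tabular}{lll}
\toprule
Test length & Threshold & Precision of the result \\
\midrule
$m = n^\gamma$, $0 < \gamma < 1/2$ & $1/(1-2\gamma)$ & Larger $k$ suffices, smaller $k$ does not \\
$m$ of order $\sqrt n$ & $\log n/(2\log\log n)$ & Up to a factor $1 \pm \eta$, for any $\eta > 0$ \\
$m = n^\gamma$, $\gamma > 1/2$ & $m/\sqrt{n\log n}$ & Up to a constant factor \\
\bottomrule
\end{tabular}
\end{table}

\section{Estimating impact when most items exhibit DIF}\label{sec:est}

The first task is to calibrate the items. This is done separately in each group, in three steps.
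\begin{enumerate}
\item For each item, choose any two other items. Fit the three means and three cross-product moments of this triple by minimizing Euclidean distance over $\mathcal B^3$. This gives a preliminary estimate $\tilde\nu_i$.
\item Draw a uniformly random set $R$ of $J$ items, the same in both groups, where $J$ is the largest even integer not exceeding $\min\{\sqrt m, \log^2 n\}$. These items are not anchors, and all of them may exhibit DIF.
\item For each $i \notin R$, start from the preliminary estimates and take one Fisher scoring step for the marginal likelihood of the short test $R \cup \{i\}$. Keep the resulting estimate $\hat\nu_i$ of item $i$.
\end{enumerate}
Put $\hat\delta_i = \delta(\hat\nu_i)$ and $\hat x_i = \sqrt n\, \hat\delta_i$ for $i \notin R$. For $i \in R$, put $\hat\delta_i = \delta(\tilde\nu_i)$.

The benchmark for estimating impact is the infeasible statistic
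\[
d_n = \frac{\bar\theta^*_1 - \bar\theta^*_2}{\sqrt{(s_1^{*2} + s_2^{*2})/2}},
\]
computed from the sample means and variances (with divisor $n$) of the latent traits. It would be the maximum likelihood estimator of $\delta_0$ if the traits were observed.

A simple estimator is enough when $m = o(\sqrt n\log n)$. Let $M = \log(e/\Lambda)$ and find an interval of length $2M$ that contains the largest number of the $\hat x_i$. Define $\sqrt n\,\hat\delta_{MED}$ as the median of those $\hat x_i$ that are within $3M$ of the center of this interval. The modal interval is due to \citet{Chernoff1964}, and \citet{Pensia2019} combine it with a median in another setting.

\begin{theorem}\label{thm:short}
Assume that $m = o(\sqrt n\log n)$ and $k \geq (1/2 + \eta)k^\star$ for a fixed $\eta > 0$. Then $\hat\delta_{MED} - \delta_0 = O_p(n^{-1/2})$ uniformly over $\M(k)$. If also $k \to \infty$, then $\sqrt n(\hat\delta_{MED} - d_n) \overset{p}{\to} 0$ uniformly over $\M(k)$.
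\end{theorem}

On longer tests, $k^\star$ is of smaller order than $\lambda$. The DIF-free items can then be a vanishing minority even among the items within one standard error of $\delta_0$. To find them, the item-specific part of the sampling error has to be removed by deconvolution.

Let $\dot\ell$ and $\mathcal I$ be the score and the information for one respondent on the short test $R \cup \{i\}$ in group $g$. Let $\chi_{gi}$ be the two coordinates of $\mathcal I^{-1}\dot\ell$ that belong to item $i$, and define
\begin{equation}\label{v}
\psi_{gi} = \nabla_g\delta(\nu_i)^\top \chi_{gi}, \qquad v_i = \sum_{g=1}^2 \E\, \text{Var}(\psi_{gi} \mid \theta_g, Y_{gR}).
\end{equation}
Here $\nabla_g$ is the gradient in $(a_{gi}, b_{gi})$, $Y_{gR}$ holds the responses to $R$, and the item parameters are held fixed. Thus $v_i/n$ is the part of the sampling variance that item $i$ does not share with other items. Lemma \ref{lem:if} shows that $v_i \leq \bar v$ for a constant $\bar v \geq 1$ that depends only on $H$. Let $\hat v_i$ be $v_i$ evaluated at the preliminary estimates.

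The objective function is built from a deconvoluting kernel \citep{Stefanski1990}:
\begin{equation}\label{S}
S_T(t) = \sum_{i \notin R} \kappa_{T, \hat v_i}(\hat x_i - t), \qquad
\kappa_{T,v}(x) = \int_{-1}^1 (1 - |w|)\, e^{vT^2w^2/2}\cos(Twx)\, dw.
\end{equation}
Maximizing $S_T$ is a form of redescending M-estimation. The loss function has side lobes that offset the spread caused by sampling error. Two tuning parameters are used,
\begin{equation}\label{T}
T_1 = T(\Lambda) \quad\text{and}\quad T_2 = T(\lambda), \qquad \text{where} \quad T(y)^2 = 1 + \frac{\log(1 + \min\{y, n\})}{10\,\bar v}.
\end{equation}
Let $\hat t_1$ maximize $S_{T_1}$ over $\mathcal T = \{t : |t| \leq 3H^2\sqrt n\}$, and define $\sqrt n\,\hat\delta_{DEC}$ as a maximizer of $S_{T_2}$ over $|t - \hat t_1| \leq 3$.

\begin{theorem}\label{thm:all}
There is a constant $C_1$, depending only on $H$, $L$ and $A$, such that, if $k \geq C_1k^\star$ and $k \to \infty$, then $\sqrt n(\hat\delta_{DEC} - d_n) \overset{p}{\to} 0$ uniformly over $\M(k)$.
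\end{theorem}

Neither estimator uses $k$ or $L$, and neither requires item-by-item tests of DIF. The condition $k \to \infty$ is automatic when $\Lambda$ is bounded away from zero, and Theorem \ref{thm:short} covers $\Lambda \to 0$. Hence the three theorems determine the order of the threshold for every test length under consideration.

\section{Inference about impact and DTF}

In the expansion of $d_n$ given in Equation \eqref{U}, the leading term of $\sqrt n(d_n - \delta_0)$ has variance
\begin{equation}\label{var}
2 + \frac{\delta_0^2}{2}\cdot\frac{\sigma_1^4 + \sigma_2^4}{(\sigma_1^2 + \sigma_2^2)^2} \ \leq\ 2 + \frac{\delta_0^2}{2}.
\end{equation}
This gives a Wald interval above the threshold. In practice we do not know which side of the threshold we are on, but the height of the peak of $S_{T_1}$ can be used to check. Choose any sequence $k \to \infty$ with $k \geq C_1k^\star$, which requires a bound on $L$, and report
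\begin{equation}\label{CI}
CI = \begin{cases}
\hat\delta_{DEC} \pm z_{1-\alpha/2}\sqrt{(2 + \hat\delta_{DEC}^2/2)/n} & \text{if } S_{T_1}(\hat t_1) > 2k, \\
\mathbb R & \text{otherwise.}
\end{cases}
\end{equation}
DTF is estimated by $\hat\Delta = m^{-1}\sum_{i=1}^m \hat\delta_i - \hat\delta_{DEC}$.

\begin{theorem}\label{thm:inf}
Let $k \geq C_1k^\star$ and $k \to \infty$.
\begin{itemize}
\item[(a)] The interval in Equation \eqref{CI} has asymptotic coverage at least $1 - \alpha$, uniformly over $\M(0)$. It is bounded with probability tending to one, uniformly over $\M(3k)$.
\item[(b)] Uniformly over $\M(k)$, $\hat\Delta - \Delta = O_p(n^{-1/2})$. If the slopes are free of DIF, meaning that $a_{1i}/a_{2i} = \sigma_1/\sigma_2$ for all $i$, then $\hat\Delta = \Delta\{1 + O_p(n^{-1/2})\} + o_p(n^{-1/2})$.
\end{itemize}
\end{theorem}

The coverage statement assumes nothing about the number of DIF-free items. Because it is uniform, it also accounts for biased items that are too close to $\delta_0$ to be detected, which are the source of the post-selection problem in conventional DIF analysis.

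Part (b) gives a test of DTF when the slopes are free of DIF. Fix any $\epsilon > 0$ and reject when $|\hat\Delta| > \epsilon/\sqrt n$. With probability tending to one, this rule does not reject if $|\Delta| \leq \epsilon/(2\sqrt n)$ and does reject if $|\Delta| \geq 2\epsilon/\sqrt n$. Thus DTF can be detected when it amounts to any fixed fraction of the standard error of impact.

\section{Conclusion}

This paper has shown that the limit of 1/2 on the proportion of items with DIF disappears when the DIF effects are independent and have bounded densities. Under A1--A3, the proportion that can be tolerated tends to one, and the number of DIF-free items that must remain is of order $k^\star$. When a diverging number of DIF-free items exceeds the threshold, robust scaling recovers the group comparison that would have been made from the latent traits.

The results have several limitations. They are asymptotic, some of the error terms vanish only logarithmically, and no simulations have been reported. The sharp constant has been found only for $m = o(\sqrt n\log n)$, and $C_1$ has not been evaluated, so the cutoff in Equation \eqref{CI} would need numerical calibration before use. The analysis also assumes equal group sizes, normal traits, and exact invariance of the DIF-free items. Topics for future research include the constant for longer tests, approximate invariance, and designs with many groups.

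\section{Appendix}

The constants $c, C > 0$ depend only on $H$, $L$ and $A$, and may change from line to line. ``With high probability'' means with probability tending to one. The following Chernoff bound is used twice: a sum of independent $[0,1]$-valued variables with mean at most $\mu$ is at least $y$ with probability at most $(e\mu/y)^y$.

\subsection{Proof of Theorem \ref{thm:lower}}

The proof uses the second-moment method for mixtures \citep[e.g.,][]{Ingster2003}. Take $a_{gi} = 1$, $b_{1i} = 0$ and $b_{2i} = -\delta_i$, with $\sigma_1 = \sigma_2 = 1$, $\mu_1 = 0$ and $\mu_2 = -\delta_0$. The first group then carries no information. Reveal the standardized traits $\theta_{2j}$, whose distribution does not depend on the model. Condition on their values, assuming that at least half lie in $[-1,1]$, which holds with high probability.

The items are now independent. Let $Q_t$ be the probability mass function of the $n$ responses to an item with $\delta_i = t$, and put
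\[
\bar Q = \tfrac12\int_{-1}^1 Q_t\, dt, \qquad \langle f, f'\rangle = \sum_y f(y)f'(y)/\bar Q(y).
\]
For $|t| \leq 1$ and every $y$, the second derivative of $\log Q_t(y)$ in $t$ lies in $[-n/4, -cn]$. The lower limit gives $(Q_{t+u} + Q_{t-u})/2 \geq \sqrt{Q_{t+u}Q_{t-u}} \geq e^{-nu^2/8}Q_t$, which we integrate over $|u| \leq n^{-1/2}$. The upper limit gives $\sqrt{Q_tQ_{t'}} \leq e^{-cn(t-t')^2}Q_{(t+t')/2}$. Hence, for $|t|, |t'| \leq 3/4$,
\begin{equation}\label{Q}
Q_t \leq C\sqrt n\,\bar Q \qquad\text{and}\qquad \langle Q_t, Q_{t'}\rangle \leq C\sqrt n\, e^{-cn(t-t')^2}.
\end{equation}

Let $I$ be either $[1/4, 1/2]$ or $[-1/2, -1/4]$. For each choice, we construct a prior on models under which $\delta_0 = t$ is uniform on $I$ and the model belongs to $\M(k)$ with high probability. We show that the $\chi^2$ divergence of the resulting distribution of the data from $\bar Q^{\otimes m}$ tends to zero. The two distributions are then within $o(1)$ of each other in total variation. An estimate with error less than $1/4$ has the correct sign, so the theorem follows. Below, $t$ and $t'$ are independent and uniform on $I$.

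\textbf{The case $\Lambda \leq 1$.} Choose a uniformly random set of $k$ items to be DIF-free, and let the other $\delta_i$ be uniform on $[-1,1]$. The overlap $O$ of two independent such sets satisfies $\E\binom{O}{l} \leq \binom kl (k/m)^l$. Therefore $\E x^O \leq \E(1+x)^O \leq (1 + kx/m)^k$ for $x \geq 0$, and
\[
1 + \chi^2 = \E\langle Q_t, Q_{t'}\rangle^O \leq \E\Bigl(1 + \frac{Ck}{\lambda}e^{-cn(t-t')^2}\Bigr)^k \leq 1 + \frac{C}{\sqrt n}\Bigl(1 + \frac{Ck}{\lambda}\Bigr)^k.
\]
The last step uses $(1 + xy)^k \leq 1 + y(1+x)^k$ for $0 \leq y \leq 1$. Since $k \leq k^\star \leq \log n$,
\[
k\log\Bigl(1 + \frac{Ck}{\lambda}\Bigr) \leq \frac{k}{k^\star}\cdot\frac{\log(1 + C/\Lambda)}{\log(e/\Lambda)}\cdot\log n.
\]
The middle factor is bounded, and it tends to one if $\Lambda \to 0$. Thus $\chi^2 \to 0$ under either hypothesis of the theorem.

\textbf{The case $\Lambda > 1$.} Put $r = \lceil\log(e\Lambda)\rceil \leq C\log n$. Define $f_0$ on $[-1,1]$ by
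\[
f_0(\cos\alpha) = \frac2\pi\sum_{l=1}^r \sin(l\pi/2)\sin(l\alpha), \qquad 0 \leq \alpha \leq \pi,
\]
and let it be zero elsewhere. Then $|f_0| \leq r$. The Chebyshev polynomials $\sin(l\alpha)/\sin\alpha$ with $l \leq r$ span the polynomials in $\cos\alpha$ of degree less than $r$. Orthogonality of the sines therefore gives $\int f_0\, p = p(0)$ for every such polynomial $p$. Let $w = \sqrt{r/n}/100$ and $f(u) = f_0(u/w)/w$. This function has the same reproducing property, with $|f| \leq 100\sqrt{rn}$ and $\int|f| \leq 2r$.

Make each item DIF-free independently with probability $\epsilon = 2c_1k^\star/m = 2c_1/\sqrt{n\log(e\Lambda)}$. Because $k^\star \geq \log n$, at least $k$ items are DIF-free with high probability. Give the other $\delta_i$ the density
\[
x \mapsto \{1/2 - \epsilon f(x - t)\}/(1 - \epsilon), \qquad |x| \leq 1.
\]
For small $c_1$ we have $\epsilon|f| \leq 1/4$, so this is a density bounded by $1 \leq L$. Given $t$, each item has distribution $\bar Q + \epsilon G_t$, where $G_t = Q_t - \int Q_{t+u}f(u)\,du$ sums to zero. Consequently,
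\begin{equation}\label{chi}
1 + \chi^2 = \E\bigl(1 + \epsilon^2\langle G_t, G_{t'}\rangle\bigr)^m \leq \E\exp\bigl(m\epsilon^2|\langle G_t, G_{t'}\rangle|\bigr).
\end{equation}

To bound $G_t$, let $p_j$ be the response probabilities under $Q_t$. The ratio
\[
Q_{t+u}(y)/Q_t(y) = \prod_j e^{-uy_j}/\{1 + p_j(e^{-u} - 1)\}
\]
is analytic for complex $|u| \leq 1/2$. Its squared norm in $L^2(Q_t)$ is
\[
\prod_j\Bigl(1 + \frac{p_j(1-p_j)|e^{-u} - 1|^2}{|1 + p_j(e^{-u} - 1)|^2}\Bigr) \leq e^{4n|u|^2}.
\]
Apply Cauchy's estimate on the circle $|u| = \sqrt{r/n}$. For $|u| \leq w$, the terms of degree at least $r$ in the Taylor series have total norm at most $2e^{2r}100^{-r}$. The terms of lower degree cancel in $G_t$. Hence $G_t/Q_t$ has norm at most $4re^{2r}100^{-r} \leq e^{-r}$.

By Equation \eqref{Q}, $\langle G_t, G_t\rangle \leq C\sqrt n\, e^{-2r} \leq C\sqrt n/\Lambda$. The exponent in Equation \eqref{chi} is therefore at most $Cc_1^2\log n$, which is below $(\log n)/8$ for small $c_1$. If $|t - t'| \geq n^{-1/4}$, the second part of Equation \eqref{Q} bounds the exponent by $Cmr^2\sqrt n\,e^{-c\sqrt n} = o(1)$. It follows that $\chi^2 \leq o(1) + Cn^{-1/4}n^{1/8} \to 0$. $\square$

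\subsection{Calibration of the items}

The first two lemmas concern one respondent in one group, with fixed item parameters in $\mathcal B$. Write $P_l(\theta)$ for the response function of item $l$. Put $z(\theta) = (\theta, 1)^\top$ and $s_l = (Y_l - P_l(\theta))z(\theta)$. For any function $\phi$ of the responses, the derivative of $\E\phi$ in $(a_l, b_l)$ is $\E[\phi s_l^\top]$. The marginal score for item $l$ is $\E[s_l \mid Y]$.

\begin{lemma}\label{lem:three}
For three items, the map from the six parameters to the six moments $\E Y_i$ and $\E Y_iY_l$, $i < l$, has a non-singular Jacobian and a Lipschitz inverse on $\mathcal B^3$.
\end{lemma}

\textbf{Proof of Lemma \ref{lem:three}.} The mean $\E Y_i$ has a positive derivative in $b_i$ and ranges over $(0,1)$, so $(a_i, \E Y_i)$ are smooth coordinates for item $i$. With the mean held fixed, $\partial P_i/\partial a_i = P_i(1 - P_i)(\theta - t)$, where $t$ is the constant that gives this expression mean zero. Therefore
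\[
\frac{\partial}{\partial a_i}\E Y_iY_l = \E\bigl[P_i(1-P_i)(\theta - t)\{P_l(\theta) - P_l(t)\}\bigr] > 0.
\]
Suppose two parameter vectors have the same moments, and let $d_1, d_2, d_3$ be the differences between their slopes. By the mean value theorem, $\text{sign}(d_i) = -\text{sign}(d_l)$ for each of the three pairs, which forces all $d_i = 0$. The same reasoning applies to a vector in the kernel of the Jacobian. A smooth injective map with non-singular Jacobian has a Lipschitz inverse on a compact set. $\square$

The lemma has two consequences. First, $\E|\tilde\nu_i - \nu_i| \leq C/\sqrt n$, and Hoeffding's inequality gives $\max_i|\tilde\nu_i - \nu_i| \leq (\log n)/\sqrt n$ with high probability. Second, applying the inverse Jacobian to the six centered statistics of a triple gives, for every item $l$, a function $\tilde\chi_l$ of the responses with
\begin{equation}\label{dual}
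|\tilde\chi_l| \leq C, \qquad \E\tilde\chi_l = 0, \qquad \E[\tilde\chi_l s_{l'}^\top] = 1\{l = l'\}I_2.
\end{equation}

The next lemma separates the error of marginal likelihood estimation into two parts. One is the error of a logistic regression on the true traits. The other comes from the sample mean and variance of the traits, and acts on the item as a linear change of scale.

\begin{lemma}\label{lem:if}
Consider a test with items $0, 1, \dots, J$, where $J \geq 2$ is even, and let $\chi$ be the coordinates of $\mathcal I^{-1}\dot\ell$ for item $0$. Define
\[
\chi^* = D^{-1}s_0 + a_0\, q(\theta), \qquad D = \E[s_0s_0^\top], \qquad q(\theta) = \bigl((\theta^2 - 1)/2,\ \theta\bigr)^\top.
\]
Then $\|\mathcal I^{-1}\| \leq CJ$, $\E|\chi|^2 \leq C$ and $\E|\chi - \chi^*|^2 \leq CJ^{-2/3}$, where $C$ depends only on $H$.
\end{lemma}

\textbf{Proof of Lemma \ref{lem:if}.} By Equation \eqref{dual} and the information inequality, $\mathcal I$ is invertible and $\mathcal I^{-1}$ is dominated by the covariance matrix of $(\tilde\chi_0, \dots, \tilde\chi_J)$. This gives the first two bounds.

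Call $\phi(Y)$ an influence function if $\E\phi = 0$ and $\E[\phi s_l^\top] = 1\{l = 0\}I_2$ for all $l$. Among these functions, $\chi$ minimizes $\E|\phi|^2$. For each of them, Gaussian integration by parts gives
\[
\E[\phi\,(\theta^2 - 1, \theta)] = \E\Bigl[\frac{d\,\E(\phi \mid \theta)}{d\theta}\, z(\theta)^\top\Bigr] = \sum_l a_l\E[\phi s_l^\top] = a_0I_2.
\]
Thus $\E[\phi^\top\chi^*]$ is the same for all influence functions, and $\chi$ also minimizes $\E|\phi - \chi^*|^2$. It is enough to construct one influence function that is close to $\chi^*$.

The construction substitutes an estimate of $\theta$ into $\chi^*$, after an orthogonalization in the manner of \citet{Neyman1959}. Split the items $1, \dots, J$ into halves $R_1$ and $R_2$. Define $u(t) = a_0z(t) - D^{-1}z(t)P_0'(t)$ and
\[
\phi_0(t) = D^{-1}z(t)\{Y_0 - P_0(t)\} + a_0q(t) + u(t)\,\frac2J\sum_{l \in R_2}\frac{Y_l - P_l(t)}{P_l'(t)},
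\]
and let $h(t, \theta) = \E[\phi_0(t) \mid \theta]$. Using $P_0' = a_0P_0(1 - P_0)$ and $q' = z$, we obtain
\begin{equation}\label{orth}
\E[u(\theta)z(\theta)^\top] = 0, \qquad h(\theta, \theta) = a_0q(\theta), \qquad \partial_th(t, \theta)|_{t = \theta} = 0.
\end{equation}

Let $\bar Y$ and $\bar P$ be the averages of $Y_l$ and $P_l$ over $R_1$. Put $\beta = (\log J)^{2/3}$, let $\hat\theta$ minimize $|\bar Y - \bar P(t)|$ over $|t| \leq \beta$, and set $\phi_1 = \phi_0(\hat\theta)$. On $[-\beta, \beta]$, the functions $\phi_0$, $u/P_l'$ and $1/P_l'$ and their first two derivatives are bounded by $Ce^{C\beta} = J^{o(1)}$. In particular, $|\hat\theta - \theta| \leq J^{o(1)}|\bar Y - \bar P(\theta)|$ when $|\theta| \leq \beta$, and $\E|\bar Y - \bar P(\theta)|^4 \leq CJ^{-2}$. The event $|\theta| > \beta$ has probability smaller than any power of $1/J$, and all functions of $\theta$ involved are bounded by $Ce^{C|\theta|}$, so this event is negligible.

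Conditional independence gives $\|\phi_0(\theta) - \chi^*\|_2 \leq CJ^{-1/2}$. Taylor's theorem and Equation \eqref{orth} then give
\begin{equation}\label{close}
\|\phi_1 - \chi^*\|_2 \leq J^{-1/2 + o(1)}, \qquad \|h(\hat\theta, \theta) - a_0q(\theta)\|_2 \leq J^{-1 + o(1)}.
\end{equation}
It remains to correct the defects $\Gamma_l = \E[\phi_1s_l^\top] - 1\{l = 0\}I_2$.
\begin{itemize}
\item Since $\E[\chi^*s_0^\top] = I_2$, we have $|\Gamma_0| \leq J^{-1/2 + o(1)}$.
\item For $l \in R_2$, conditioning on $\theta$ and $\hat\theta$ gives
\[
\Gamma_l = \frac{2}{Ja_l}\E\Bigl[\frac{u(\hat\theta)}{P_l'(\hat\theta)}P_l'(\theta)z(\theta)^\top\Bigr].
\]
By Equation \eqref{orth}, this would vanish with $\theta$ in place of $\hat\theta$. Hence $|\Gamma_l| \leq J^{-3/2 + o(1)}$.
\item For $l \in R_1$, we have $\Gamma_l = \E[\{h(\hat\theta, \theta) - a_0q(\theta)\}s_l^\top]$. The $s_l$ are mutually uncorrelated with bounded variances. Bessel's inequality and Equation \eqref{close} give $\sum_{l \in R_1}|\Gamma_l|^2 \leq J^{-2 + o(1)}$.
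\end{itemize}
Altogether $\sum_l|\Gamma_l| \leq J^{-1/2 + o(1)}$. By Equation \eqref{dual}, $\phi_1 - \E\phi_1 - \sum_l\Gamma_l\tilde\chi_l$ is an influence function. Its $L^2$ distance from $\chi^*$ is at most $J^{-1/2 + o(1)} \leq CJ^{-1/3}$. $\square$

Now return to the two groups. With $\rho_{gi} = a_{gi}^2/(a_{1i}^2 + a_{2i}^2)$, define
\begin{equation}\label{U}
U_i = \frac1{\sqrt n}\sum_{g,j} a_{gi}\nabla_g\delta(\nu_i)^\top q(\theta_{gj})
= \frac1{\sqrt n}\sum_{g,j}\Bigl\{(-1)^{g+1}\sqrt{2\rho_{gi}}\,\theta_{gj} - \delta_i\rho_{gi}\frac{\theta_{gj}^2 - 1}{2}\Bigr\}.
\end{equation}
Every DIF-free item has $\rho_{gi} = \sigma_g^2/(\sigma_1^2 + \sigma_2^2)$ and $\delta_i = \delta_0$, so these items share a single value $U_0$. Its variance is given in Equation \eqref{var}. Put $\xi_0 = \sqrt n\,\delta_0 + U_0$. When at least one item is DIF-free, A1 gives $|\delta_0| \leq 2H^2$, and the delta method gives $\sqrt n\,d_n = \xi_0 + o_p(1)$. The following lemma treats $R$ as given.

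\begin{lemma}\label{lem:rep}
On an enlarged probability space, there are a $\sigma$-field $\F$ containing the traits and variables $x_i = \xi_i + \sqrt{v_i}Z_i$, $i \notin R$, with the following properties.
\begin{itemize}
\item[(a)] With high probability, $\hat x_i \in \mathcal T$ and $|\hat x_i - x_i| + |\hat v_i - v_i| \leq n^{-1/5}$ for all $i \notin R$.
\item[(b)] Given $\F$, the triples $(\xi_i, v_i, Z_i)$ are independent, and $Z_i$ is standard normal and independent of $(\xi_i, v_i)$.
\item[(c)] $\E(\xi_i - \sqrt n\,\delta_i - U_i)^2 \leq CJ^{-2/3}$. In particular, $\E(\xi_i - \xi_0)^2 \leq CJ^{-2/3}$ for DIF-free items.
\item[(d)] On an event in $\F$ of high probability, the $\xi_i$ of every item with DIF has a conditional density bounded by $2L/\sqrt n$.
\end{itemize}
\end{lemma}

\textbf{Proof of Lemma \ref{lem:rep}.} Write $\ell_n$ for any bound of the form $(\log n)^C$. On a test of $J + 1$ items, the posterior log-density of $\theta$ has second derivative at most $-1$, and its mode is within $H(J+1)$ of zero. Its moments of any fixed order are therefore polynomial in $J$. The same is true of the derivatives of the marginal log-likelihood, which are polynomials in posterior expectations of functions of polynomial growth. By Lemma \ref{lem:if} and $J \leq \log^2 n$, the function $\Phi = \mathcal I^{-1}\dot\ell$ and its first two derivatives in the item parameters are bounded by $\ell_n$. So is the gradient of $v_i$, whence $\max_i|\hat v_i - v_i| \leq \ell_n/\sqrt n$ with high probability.

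The next step is the usual expansion of a one-step estimator \citep[\S 5.7]{Vaart1998}. Let $\omega$ be the parameters of a short test in one group, and let bars denote averages over respondents. Then $\hat\omega = \tilde\omega + \bar\Phi(\tilde\omega)$, and
\[
\hat\omega - \omega - \bar\Phi(\omega) = \{I + \partial\bar\Phi(\omega)\}(\tilde\omega - \omega) + O(\ell_n|\tilde\omega - \omega|^2).
\]
Given the item parameters, $\E\Phi = 0$ and $\E\,\partial\Phi = -I$. By Hoeffding's inequality and a union bound over the $m \leq n^A$ items, both $\bar\Phi(\omega)$ and $I + \partial\bar\Phi(\omega)$ are at most $\ell_n/\sqrt n$ with high probability. Expanding $\delta$, we obtain, simultaneously for all $i \notin R$,
\[
\hat x_i = \sqrt n\,\delta_i + \frac1{\sqrt n}\sum_{g,j}\psi_{gi}(Y_{gij}, Y_{gRj}) + O(\ell_n/\sqrt n) = \sqrt n\,\delta_i + O(\ell_n).
\]
Since $|\delta_i| \leq 2H^2$, this also shows that $\hat x_i \in \mathcal T$.

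Let $\F$ be generated by the traits and by the parameters of, and responses to, the items in $R$. Given $\F$, the remaining items are independent and their parameters keep their original distributions. Let $W(\nu_i)$ be the conditional mean of the normalized sum above, given $\F$ and $\nu_i$. Let $\zeta_i$ be the sum minus this mean, and put $\xi_i = \sqrt n\,\delta_i + W(\nu_i)$.

Conditionally, $\zeta_i$ is a sum of $2n$ independent centered variables bounded by $\ell_n/\sqrt n$. We use the following theorem of \citet{Sakhanenko1985}. For $p > 2$, a sum of independent centered variables $X_j$ can be coupled to a centered normal variable of the same variance so that the $p$th absolute moment of their difference is at most $C_p\sum_j\E|X_j|^p$. The quantile coupling is optimal on the line, so it satisfies this bound. Apply it to each item, conditionally and with independent randomization, taking $p = 4A + 8$. This gives variables $Z_i$ satisfying (b). By Markov's inequality, with high probability $|\zeta_i - \sqrt{v_i'}Z_i| \leq n^{-1/4}$ for all $i$, where $v_i'$ is the conditional variance of $\zeta_i$. Hoeffding's inequality gives $\max_i|v_i' - v_i| \leq \ell_n/\sqrt n$, and also $\max_i|Z_i| \leq \log n$, both with high probability. This proves (a).

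Given the item parameters, $\sqrt n\{W(\nu_i) - U_i\}$ is a sum of $2n$ independent centered terms of the form $\nabla_g\delta^\top\E[\chi - \chi^* \mid \theta, Y_R]$. Lemma \ref{lem:if} and Jensen's inequality prove (c).

For (d), regard $W(\nu_i)$ as a function of $b_{2i} \in [-H, H]$, the other three parameters being constants. Its summands have mean zero at every value of $b_{2i}$, so their derivatives do as well. Before normalization, their first and second derivatives are bounded by $\ell_n$. Hoeffding's inequality on a grid of spacing $1/n$ gives an event in $\F$, of high probability, on which $|\partial W/\partial b_{2i}| \leq \ell_n$ for all items and all values of $b_{2i}$. On this event, $\xi_i$ is a function of $\delta_i$ with derivative at least $\sqrt n/2$, and A3 proves (d). $\square$

In the remaining proofs, fix an arbitrary sequence of models and work on the events in (a) and (d). Let $\D$ be the set of items outside $R$ that have DIF, and let $N$ be the number of DIF-free items outside $R$. The expected proportion of the DIF-free items that fall in $R$ is $J/m \to 0$. Thus $N \geq (1 - o_p(1))k$ under $\M(k)$.

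Put $e_i(t) = 1/\{1 + (x_i - t)^2\}$. The inequality $1 + x^2 \leq 2(1 + y^2)\{1 + (x+y)^2\}$ shows that $e_i(t)$ changes by a factor of at most 4 when $t$ moves by at most 1. It also shows that $e_i(t) \leq 2(1 + \bar vZ_i^2)/\{1 + (\xi_i - t)^2\}$. By Lemma \ref{lem:rep}(b) and (d),
\begin{equation}\label{e}
\sum_{i \in \D}\E[e_i(t) \mid \F] \leq C\lambda \qquad \text{for every } t.
\end{equation}

\subsection{Proof of Theorem \ref{thm:short}}

Here $\Lambda \to 0$, $M \to \infty$ and $k^\star = (\log n)/M$. Lemma \ref{lem:rep} gives $\E(x_i - \xi_0)^2 \leq C$ for DIF-free items. Hence all but $o_p(N)$ of them have $\hat x_i \in I_0 = [\xi_0 - M, \xi_0 + M]$.

By Equation \eqref{e}, the conditional mean number of the $x_i$, $i \in \D$, in an interval of length $2M + 3$ is at most $CM\lambda$. Put $y = (1 + \eta)k^\star/2$. By the Chernoff bound, this number reaches $y$ with probability at most
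\[
(C\Lambda M^2)^y = \exp\{-(1 - o(1))My\} = n^{-(1+\eta)/2 + o(1)}.
\]
Take a union bound over the $O(\sqrt n)$ relevant intervals with integer left endpoints, and apply Lemma \ref{lem:rep}(a). With high probability, no interval of length $2M$ contains $y$ or more of the $\hat x_i$, $i \in \D$.

An interval of length $2M$ that is disjoint from $I_0$ then contains at most $y + o_p(N)$ points. This is fewer than $I_0$ contains, because $N \geq (1/2 + \eta - o_p(1))k^\star$. So the selected interval meets $I_0$. The window used for the median therefore contains $I_0$ and lies within $5M$ of $\xi_0$.

Since $\xi_0$ is $\F$-measurable, Equation \eqref{e} shows that the number of items from $\D$ in this window is $O_p(M\lambda)$. This is $o_p(N)$, because $M\lambda/k^\star = \Lambda M^2 \to 0$. The median is thus taken over a set that differs from the $N$ DIF-free items by $o_p(N)$ elements.

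The expected proportion of DIF-free items with $|x_i - \xi_0| > x$ is at most $C/x^2$. It follows that $\sqrt n\,\hat\delta_{MED} = \xi_0 + O_p(1)$, which proves the first claim. If $k \to \infty$, fix $\epsilon > 0$. By Lemma \ref{lem:rep} and the law of large numbers, the proportion of DIF-free items with $\hat x_i > \xi_0 + \epsilon$ is at most $\Pr(Z > \epsilon/(2\sqrt{\bar v})) + o_p(1)$, where $Z$ is standard normal. This probability is less than $1/2$, and the same bound holds below $\xi_0 - \epsilon$. Hence $\sqrt n\,\hat\delta_{MED} = \xi_0 + o_p(1)$. $\square$

\subsection{Proof of Theorem \ref{thm:all}}

Let $K(x) = \{2\sin(x/2)/x\}^2$ be the Fej\'er kernel, so that $0 \leq K \leq 1 = K(0)$ and $\int K = 2\pi$. For $T \geq 1$, $0 \leq v \leq \bar v$ and standard normal $Z$,
\begin{equation}\label{kappa}
\E\kappa_{T,v}(x + \sqrt vZ) = K(Tx), \qquad
|\kappa_{T,v}(x)| + |\partial_x\kappa_{T,v}(x)| + |\partial_v\kappa_{T,v}(x)| \leq \frac{B}{1 + x^2},
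\end{equation}
where $B = Ce^{\bar vT^2}$. The identity follows from the normal characteristic function. For the bound, each of the three functions is the Fourier transform, at $Tx$, of a continuous function on $[-1,1]$ that vanishes at $\pm1$ and is smooth except at zero. Bound the integral directly for $|x| \leq 1$, and integrate by parts twice otherwise.

Take $C_1 \geq 1$. By Equation \eqref{T}, the choice $T = T(y)$ gives $B \leq C(1 + \min\{y,n\})^{1/10}$. Equations \eqref{kstar} and \eqref{T} and $m \leq n^A$ give $\lambda \leq Ck^\star T_1 \leq Ck^\star T_2$. Since $T_2 \leq C(1 + \lambda)^{1/3}$, it follows that $1 + \lambda \leq Ck^{3/2}$. Also $T_2^2 \leq C\min\{\log m, \log n\}$. For both $T = T_1$ and $T = T_2$, we conclude that
\begin{equation}\label{small}
B \leq Cn^{1/10}, \qquad B \leq Ck^{3/20}, \qquad B\sqrt\lambda \leq Ck^{9/10}, \qquad TJ^{-1/3} \to 0.
\end{equation}
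Steps 1 to 3 below use $k \geq C_1k^\star$ and $k \to \infty$, but they hold for any number of DIF-free items.

\textbf{Step 1: Replacing the estimates.} Apply Equation \eqref{e} and Bernstein's inequality at the integers in $\mathcal T$. With high probability,
\[
\sup_{t \in \mathcal T}\sum_{i \notin R}e_i(t) \leq N + C(\lambda + \log n).
\]
By Lemma \ref{lem:rep}(a) and Equation \eqref{kappa}, replacing each $(\hat x_i, \hat v_i)$ by $(x_i, v_i)$ changes $S_T$ on $\mathcal T$ by at most
\[
CBn^{-1/5}(N + \lambda + \log n) = o(N + k).
\]
After this replacement, write $S^0_T$ for the sum over the DIF-free items and $S^\D_T$ for the sum over $\D$. The same bound applies to the change in $S_T^\D$ when $t$ moves by at most $n^{-1/5}$.

\textbf{Step 2: The DIF-free items.} By Equation \eqref{S}, with $\mathrm i$ the imaginary unit,
\[
\sup_t\bigl|S^0_T(t) - NK(T(t - \xi_0))\bigr| \leq \int_{-1}^1\Bigl|\sum_{i \notin R \cup \D}\bigl(e^{v_iT^2w^2/2 + \mathrm iTwx_i} - e^{\mathrm iTw\xi_0}\bigr)\Bigr|\,dw.
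\]
Given $\F$, the first exponentials are independent, bounded by $B$, and have means $e^{\mathrm iTw\xi_i}$. Each mean differs from $e^{\mathrm iTw\xi_0}$ by at most $T|\xi_i - \xi_0|$. By Lemma \ref{lem:rep}(c), the right side has expectation at most $2B\sqrt N + CNTJ^{-1/3}$. This is $o(N + k)$ by Equation \eqref{small}.

\textbf{Step 3: The items with DIF.} Lemma \ref{lem:rep}(b) and (d) and Equations \eqref{e} and \eqref{kappa} give
\begin{equation}\label{back}
0 \leq \E[S_T^\D(t) \mid \F] \leq \frac{4\pi L\lambda}{T} \leq \frac k{20}, \qquad
\text{Var}(S_T^\D(t) \mid \F) + \text{Var}(\partial_tS_T^\D(t) \mid \F) \leq CB^2\lambda,
\end{equation}
provided that $C_1$ is large. We claim that $|S_{T_1}^\D(t)| \leq k/10$ with conditional probability at least $1 - n^{-2}$, for each $t$.

Suppose that $\Lambda > 1$. The summands are bounded by $B \leq C\Lambda^{1/10}$. By Bernstein's inequality, with the required probability the deviation from the mean is at most
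\[
CB(\sqrt{\lambda\log n} + \log n) \leq C\lambda\Lambda^{-2/5} \leq Ck^\star \leq k/20.
\]
Suppose instead that $\Lambda \leq 1$. Then $B \leq C$ and $|S_{T_1}^\D(t)| \leq B\sum_{i \in \D}e_i(t)$. Put $y = k/(10B)$ and $M = \log(e/\Lambda)$, so that $y \geq cC_1(\log n)/M$. Since $\Lambda Me^{M/2} \leq 2$, we have $eC\lambda/y \leq e^{-M/2}$ for large $C_1$. The Chernoff bound then gives a failure probability of at most $e^{-My/2} \leq n^{-2}$.

Apply the claim on a grid of spacing $n^{-1/5}$ in $\mathcal T$. Combining Steps 1 to 3,
\begin{equation}\label{main}
\sup_{t \in \mathcal T}\bigl|S_{T_1}(t) - NK(T_1(t - \xi_0))\bigr| \leq k/10 + o_p(N + k).
\end{equation}

\textbf{Step 4: The two maximizations.} Under $\M(k)$, we have $k \leq (1 + o_p(1))N$, and $[\xi_0 - 6, \xi_0 + 6] \subset \mathcal T$ with high probability. Comparing $\hat t_1$ with $\xi_0$ in Equation \eqref{main} gives $K(T_1(\hat t_1 - \xi_0)) \geq 4/5 - o_p(1)$. As $K(x) \leq 4/x^2$ and $T_1 \geq 1$, we get $|\hat t_1 - \xi_0| \leq 3$ with high probability. The second search interval therefore contains $\xi_0$ and lies in $[\xi_0 - 6, \xi_0 + 6]$.

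On the latter interval, which is $\F$-measurable, any smooth function satisfies $\sup|f| \leq \int(|f| + |f'|)$. By Equations \eqref{back} and \eqref{small}, $S^\D_{T_2}$ is within $O_p(B\sqrt\lambda) = o_p(k)$ of its conditional mean throughout this interval. Let $\hat t_2 = \sqrt n\,\hat\delta_{DEC}$ and $\tau = 4\pi L\lambda/(kT_2) \leq 1/20$. Comparing $\hat t_2$ with $\xi_0$ and using Steps 1 and 2,
\[
1 - K(T_2(\hat t_2 - \xi_0)) \leq \tau + o_p(1).
\]
Since $1 - K(x) \geq cx^2$ wherever $K(x) \geq 1/2$, this gives $(\hat t_2 - \xi_0)^2 \leq C\tau/T_2^2 + o_p(1)$. Along any subsequence on which $\lambda$ is bounded, $\tau \to 0$ because $k \to \infty$. Along any subsequence on which $\lambda \to \infty$, we have $T_2 \to \infty$. Hence $\hat t_2 = \xi_0 + o_p(1) = \sqrt n\,d_n + o_p(1)$. $\square$

\subsection{Proof of Theorem \ref{thm:inf}}

For (a), it is enough to consider subsequences of two kinds. If fewer than $k$ items are DIF-free, Equation \eqref{main} gives $S_{T_1}(\hat t_1) \leq (1.1 + o_p(1))k$, so $CI = \mathbb R$ with high probability. If at least $k$ are DIF-free, Theorem \ref{thm:all} gives $\sqrt n(\hat\delta_{DEC} - \delta_0) = U_0 + o_p(1)$. The central limit theorem and Equation \eqref{var} then give the coverage of the Wald interval, which $CI$ contains. Under $\M(3k)$, evaluating Equation \eqref{main} at $\xi_0$ gives $S_{T_1}(\hat t_1) \geq (2.9 - o_p(1))k$.

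For (b), the items in $R$ contribute $O_p(J/m)$ to $\sqrt n(\hat\Delta - \Delta)$. By Lemma \ref{lem:rep}(a)--(c) and Theorem \ref{thm:all},
\[
\sqrt n(\hat\Delta - \Delta) = \frac1m\sum_{i=1}^m(U_i - U_0) + o_p(1),
\]
which is $O_p(1)$. If the slopes are free of DIF, then $\rho_{gi} = \rho_g$ does not depend on $i$. By Equation \eqref{U}, the average on the right then equals $-\Delta\, n^{-1/2}\sum_{g,j}\rho_g(\theta_{gj}^2 - 1)/2$, which is $\Delta \cdot O_p(1)$. $\square$

\end{document}
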